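# Exact minimax error and adaptive confidence bands for private treatment effect functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A published model of the conditional average treatment effect (CATE) will be evaluated for patients whom the data curator has never seen. It should therefore be accurate at all covariate values at once, and it should report its own error. We determine how well this can be done under differential privacy. For a Hölder CATE of any smoothness and dimension, with unknown and rougher nuisance functions, we find the local minimax uniform error *including its exact constant*. One formula covers a growing number of queries and the complete function. It depends on the nuisance functions only through the variance and the *gross-error sensitivity* of the Neyman-orthogonal score. The lower bound holds for every $(\varepsilon,\delta)$-private learner with $\delta\le 1/n$, and a new mechanism attains it with $\delta=0$. When privacy dominates the error, standard Gaussian process noise is strictly suboptimal, and quasi-oracle efficiency fails at the level of constants. In the same regime, we construct honest confidence bands that adapt to the unknown Hölder constant with the exact minimax width. Without privacy, such adaptation is impossible.

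## 1 Introduction

Treatment effect models are trained on sensitive records and then distributed. Schröder, Melnychuk and Feuerriegel (2025) proposed DP-CATE to do this under differential privacy (DP). For finitely many queries, they scale Gaussian noise to the gross-error sensitivity of a Neyman-orthogonal learner. For the complete function, they add a Gaussian process to a kernel regression. They give no lower bounds, and they name uncertainty quantification as an open problem.

**Motivating example:** *A registry supplies hospitals with a model of the benefit of a drug. A small average error does not protect a patient whose covariates lie where the privacy noise happens to be large. The hospitals need an error bar that holds for all patients simultaneously and is as short as privacy allows.*

We answer three questions.

1. *How accurately can $d$ CATE values, or the complete function, be released?* We give the exact asymptotic error, through the whole transition from weak to strong privacy (→ Theorems 2 and 3).
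2. *Which noise attains this error?* We add $\ell_\infty$-norm noise on several shifted partitions of the covariate space. Overlap between smoothing windows then costs nothing to first order (→ Theorem 1).
3. *Can the error bar adapt to the function and remain valid?* It can adapt to the Hölder constant precisely when privacy dominates the error (→ Theorem 4).

For example, let the CATE have smoothness $\beta\le1$ and Hölder constant $L$ in $q$ dimensions. When privacy dominates, the optimal uniform error is

$$(1+o(1))\;L^{q/(\beta+q)}\left(\frac{2q\,\bar\gamma}{\beta\,\mathrm{vol}_q}\cdot\frac{\log(n\varepsilon)}{n\varepsilon}\right)^{\beta/(\beta+q)},$$

where $\mathrm{vol}_q$ is the volume of the unit ball and $\bar\gamma$ is the largest gross-error sensitivity. Gross-error sensitivity is thus a limit on all private learners, as well as a way to calibrate one.

*Why do standard arguments not give the constant?* An optimal learner needs heavily overlapping windows, and composition charges each record once per window. For the lower bound, a private learner may correlate its errors across locations, so the classical reduction to independent tests fails. Moreover, one replacement can remove a record at one location and add a record at another. Our lower bound must move mass between locations, without accumulating $\delta$ over many of them.

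**Our contributions:** (1) We prove the exact minimax error for private CATE release, using a new mechanism and a new lower-bound argument. (2) We construct sharply adaptive honest bands and determine the limit of their adaptation. (3) We quantify the losses due to Gaussian noise and to unknown nuisance functions.

## 2 Related work

**CATE estimation:** Kennedy (2023) analyzes the orthogonal learner on which ours is based. Non-private minimax rates are due to Kennedy et al. (2024) at a point and to Liu and Neykov (2026) for global losses. Private learners include those of Niu et al. (2022) and Schröder et al. (2025). Lebeda et al. (2025) treat average effects, and Kormos and van der Vaart (2026) treat local privacy.

**Uniform estimation and bands:** Korostelev (1993) found the exact non-private sup-norm constant. Donoho (1994) extended it to higher smoothness through optimal recovery, whose duality we adapt. Bertin (2004) treated random design. Low (1997) showed that honest intervals cannot adapt. The link between adaptive bands and testing, which we use, is developed by Hoffmann and Nickl (2011). Khan and Randrianarisoa (2026) study adaptive confidence sets under local privacy.

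**Differential privacy:** Gaussian process release is due to Hall et al. (2013), and calibration by gross-error sensitivity to Avella-Medina (2021). Cai et al. (2023, 2024) obtain private regression rates under squared loss. Nikolov and Tang (2023) show that Gaussian noise is nearly optimal for unbiased mean estimation. Our mechanism combines $\ell_\infty$-norm noise (Hardt and Talwar, 2010; Steinke and Ullman, 2016) with shifted partitions (Hochbaum and Maass, 1985). Splitting a perturbation into a likelihood part and a total variation part has precedents in private testing (Canonne et al., 2019) and private bandits (Azize et al., 2025).

**Research gap:** The *order* of the private uniform error follows from standard tools. To our knowledge, its constant and the existence of sharply adaptive bands were unknown under central DP, even for ordinary regression.

## 3 Problem formulation

**Notation:** Let $\underline\beta=\lceil\beta\rceil-1$ and

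$$[f]_\beta=\max_{|j|=\underline\beta}\ \sup_{x\ne x'}\frac{|\partial^jf(x)-\partial^jf(x')|}{\|x-x'\|_2^{\beta-\underline\beta}}.$$

We write $\|\cdot\|_{C^\alpha}$ for the full Hölder norm and $\|f\|_Q=\sup_{x\in Q}|f(x)|$. Function norms $\|\cdot\|_p$ use Lebesgue measure. A *kernel* is a nonzero, bounded, compactly supported function on $\mathbb R^q$. Constants $C$ may change between occurrences and do not depend on $n$.

**Setting:** We observe $n$ i.i.d. records $Z_i=(X_i,A_i,Y_i)\in[0,1]^q\times\{0,1\}\times[0,1]$. Let $e_a(x)$ be the density of $X$ at $x$ times $P(A=a\mid X=x)$, and let $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. The nuisance functions are $\eta=(e_0,e_1,\mu_0,\mu_1)$.

**Estimand:** Under consistency and unconfoundedness, the CATE is $\tau=\mu_1-\mu_0$. Fix $\beta>0$, $\alpha\in[\beta/2,\beta)$ and $C_0>2$. The model $\mathcal P(L)$ consists of all laws such that

- **(i)** $\|e_a\|_{C^\alpha},\|\mu_a\|_{C^\alpha}\le C_0$, $\ e_a\ge1/C_0$, and $1/C_0\le\mu_a\le1-1/C_0$;
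- **(ii)** $\tau$ extends to $\mathbb R^q$ with $[\tau]_\beta\le L$.

### 3.1 The Neyman-orthogonal score

Define

$$\phi(z;\eta)=\frac{(2a-1)(y-\mu_a(x))}{e_a(x)},\qquad v(x)=\sum_a\frac{\mu_a(x)(1-\mu_a(x))}{e_a(x)},\qquad \gamma(x)=\max_{a,y}|\phi(z;\eta)|.$$

For a kernel $K$, we have $\mathbb E[K(X)^2\phi(Z;\eta)^2]\le\int K^2v$, with equality for binary outcomes. The function $\gamma$ is the gross-error sensitivity of the score at $x$.

### 3.2 Differential privacy

A learner $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$P(\mathcal M(D)\in E)\le e^\varepsilon P(\mathcal M(D')\in E)+\delta$$

for all events $E$ and all datasets $D,D'$ of size $n$ that differ in one record. It is $\zeta$-Gaussian DP ($\zeta$-GDP) if testing $\mathcal M(D)$ against $\mathcal M(D')$ is always at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\zeta,1)$ (Dong et al., 2022).

### 3.3 Problem statement

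Fix a closed cube $S\subset(0,1)^q$ with nonempty interior. A *query set* is a set $Q\subseteq S$ with at most $d$ points. The value $d=\infty$ permits $Q=S$. The loss is $\|\hat\tau-\tau\|_Q$.

Throughout, $n\to\infty$, $d=d_n\to\infty$ at any speed, and $n^{-1+c_0}\le\varepsilon=\varepsilon_n\le1$ for a fixed $c_0>0$. The effective number of queries and its logarithm are

$$N=\min\{d,\ n^{q/(2\beta+q)},\ (n\varepsilon)^{q/(\beta+q)}\},\qquad \ell=\log N.$$

## 4 Our framework

**Overview:** A change in the CATE can be hidden partly by sampling noise, at a quadratic cost, and partly by privacy, at a linear cost. For $V,\Gamma\ge0$, define

$$\mathcal C(V,\Gamma)=\{f_1+f_2:\ \|f_1\|_2^2\le2V\theta,\ \ \|f_2\|_1\le\Gamma(1-\theta)\text{ for some }\theta\in[0,1]\},$$

$$\Omega_L(V,\Gamma)=\sup\{f(0):\ [f]_\beta\le L,\ f\in\mathcal C(V,\Gamma)\}.$$

We show that the optimal error is

$$r_n(\eta)=\max_{x\in S}\ \Omega_L\!\left(\frac{v(x)\,\ell}{n},\ \frac{2\gamma(x)\,\ell}{n\varepsilon}\right).\tag{1}$$

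It has order $h^\beta$, where

$$h=\max\{(\ell/n)^{1/(2\beta+q)},\ (\ell/(n\varepsilon))^{1/(\beta+q)}\}.\tag{2}$$

### 4.1 A mechanism for overlapping windows

Fix integers $J,R\ge1$ and $m>q$. At finitely many nodes $x\in(h/J)\mathbb Z^q$, consider statistics

$$T(x)=c_x+\sum_i\psi_x(Z_i),$$

where $|\psi_x|\le\Delta_x$ and $\psi_x(Z)=0$ unless $\|X-x\|_\infty\le Rh$. We call this set of covariates the *window* of $x$.

For $s=0,\dots,m-1$, partition $\mathbb R^q$ into cubes by cutting every coordinate at $3Rh(s+m\mathbb Z)$. For each cube, let $I$ be the set of nodes whose windows lie inside it. Release

$$\big(T(x)/\Delta_x\big)_{x\in I}+\frac{2m}{\varepsilon}\,G,\qquad G\text{ with density}\propto e^{-\|g\|_\infty}\text{ on }\mathbb R^I,$$

independently over cubes and partitions. Each side of a window contains at most one multiple of $3Rh$, so each node is released in at least $m-q$ partitions. Average its first $m-q$ releases and multiply by $\Delta_x$. Write the result as $T(x)+U(x)$.

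**Theorem 1 (Shifted-cube mechanism).** *The mechanism is $(\varepsilon,0)$-DP. For every node $x$ and $\theta\in(0,1)$,*

$$\mathbb E\exp\Big\{\theta\Big(1-\frac qm\Big)\frac{\varepsilon\,|U(x)|}{2\Delta_x}\Big\}\le(1-\theta)^{-m(3RmJ+1)^q}.$$

*Proof.* See Supplement B.1. ∎

The overlap enters only the constant on the right. For large $m$, the exponential tail rate approaches that of Laplace noise on *disjoint* windows.

### 4.2 The exact error for finite and functional queries

Our learner has three steps.

1. On $n_1=\lceil n/\log n\rceil$ records, compute a private estimate $\hat\eta$ (Lemma 4).
2. On the remaining $n_2$ records, form the following statistic at each node within $O(h)$ of $S$:
$$T(x)=\int K_x(u-x)(\hat\mu_1-\hat\mu_0)(u)\,du+\frac1{n_2}\sum_iK_x(X_i-x)\,\phi(Z_i;\hat\eta).\tag{3}$$
The kernel $K_x$ nearly solves the dual of (1) at $x$, with $\hat\eta$ in place of $\eta$ (Lemma 2).
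3. Release $T$ by Theorem 1 and interpolate (Lemma 3).

The output is a finite table. The learner needs to know $d$, but not the query points.

**Theorem 2 (Upper bound).** *For every $\nu>0$, this learner can be tuned so that it is $(\varepsilon,0)$-DP and*

$$\sup_{P\in\mathcal P(L)}\ \sup_Q\ P\big(\|\hat\tau-\tau\|_Q>(1+\nu)\,r_n(\eta)\big)\to0.$$

*Proof.* See Supplement B.2. ∎

Call $\eta^0$ a *reference* if it satisfies the inequalities in (i) strictly and its CATE has $[\tau^0]_\beta=0$, as a constant effect does. Its design, propensity score and baseline outcome are otherwise arbitrary.

**Theorem 3 (Lower bound).** *Let $\eta^0$ be a reference and let $s_n/r_n(\eta^0)\to\infty$. Suppose that $\delta\le\varepsilon N^{-c}$ for a fixed $c>1$. For every $\nu\in(0,1)$,*

$$\inf_Q\ \sup_{\hat\tau}\ \inf_{\substack{P\in\mathcal P(L)\\ \|\eta-\eta^0\|_\infty\le s_n}}P\big(\|\hat\tau-\tau\|_Q\le(1-\nu)\,r_n(\eta^0)\big)\to0,$$

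*where $\hat\tau$ ranges over all $(\varepsilon,\delta)$-DP learners. They may know both $Q$ and $\eta^0$.*

*Proof.* See Supplement B.3. We place many bumps of random heights and count how often the learner reports each sign at each height. Moving mass between two bumps limits how quickly these counts can fall. ∎

Since $N^{1+\beta/q}\le n\varepsilon$, every $\delta\le1/n$ is covered. If $s_n\to0$, then $r_n(\eta)/r_n(\eta^0)\to1$ uniformly over the neighborhood. Hence $r_n(\eta^0)$ is the exact local minimax error in probability.

We say that *privacy dominates* if $\varepsilon=o\big((\ell/n)^{\beta/(2\beta+q)}\big)$.

**Corollary 1 (Closed forms).** *Let $\bar\gamma=\max_S\gamma$. If privacy dominates, then*

$$r_n(\eta)\sim r_n^{\rm priv}(L,\eta):=\Omega_1(0,1)\,L^{q/(\beta+q)}\Big(\frac{2\bar\gamma\,\ell}{n\varepsilon}\Big)^{\beta/(\beta+q)}.$$

*For $\beta\le1$, we have $\Omega_1(0,1)=\big((\beta+q)/(\beta\,\mathrm{vol}_q)\big)^{\beta/(\beta+q)}$. For $\beta\le1$ and any $\varepsilon$, the term of (1) at $x$ is the root $r$ of*

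$$n\int H\big((r-L\|u\|_2^\beta)_+\big)\,du=\ell,\qquad H(t)=\begin{cases}\dfrac{t^2}{2v(x)},&|t|\le\dfrac{\varepsilon v(x)}{2\gamma(x)},\\[2mm] \dfrac{\varepsilon|t|}{2\gamma(x)}-\dfrac{\varepsilon^2v(x)}{8\gamma(x)^2},&\text{otherwise.}\end{cases}$$

*Proof.* See Supplement B.5. ∎

Privacy thus replaces the square in Korostelev's extremal problem by Huber's loss.

### 4.3 Honest adaptive confidence bands

Theorem 2 gives an honest band when $L$ is known. Now let $d=\infty$, and suppose that only a conservative bound $\bar L$ is known. Put

$$t_n=(\log n/n)^{\beta/(2\beta+q)}+(n\varepsilon)^{-\beta/(\beta+q)}.$$

**Theorem 4 (Adaptive bands).** *Fix $\nu>0$ and $p\in(0,1/3)$.*

*(a) There are a constant $C$ and an $(\varepsilon,0)$-DP learner with output $(\hat\tau,\hat w)$ such that, for all large $n$, all $L\le\bar L$ and all $P\in\mathcal P(L)$,*

$$P\Big(\|\hat\tau-\tau\|_S\ \le\ \hat w\ \le\ (1+\nu)\,r_n^{\rm priv}(L,\eta)+Ct_n\Big)\ge1-p.$$

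*(b) Let $\delta\le1/n$, and let $P^0$ have binary outcomes and reference nuisance functions. There is $c'>0$ such that every $(\varepsilon,\delta)$-DP band $\hat\tau\pm\hat w$ with coverage at least $1-p$ on $\mathcal P(\bar L)$ satisfies $P^0(\hat w\ge c't_n)\ge1-3p$ for large $n$.*

*Proof.* See Supplement B.4. ∎

If privacy dominates, then $t_n=o(r_n)$ for each fixed $L>0$. One band is then honest over $\mathcal P(\bar L)$ and has the exact minimax width on every $\mathcal P(L)$. If instead $\varepsilon\gtrsim(\log n/n)^{\beta/(2\beta+q)}$, then $\limsup_n r_n/t_n\to0$ as $L\to0$, and part (b) excludes such adaptation.

The reason is that the worst-case bias is a *single number*. It can be estimated privately without the factor $\ell$ that releasing the function requires.

## 5 Comparison with existing learners

**Gaussian noise:** With the usual $(\varepsilon,\delta)$ calibration, Gaussian and Gaussian process mechanisms are $\zeta$-GDP with $\zeta=\varepsilon/\sqrt{2\log(1/\delta)}$. No choice of covariance or post-processing makes a learner with this guarantee optimal.

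**Corollary 2.** *Suppose that privacy dominates and $e^{-(\log n)^C}\le\delta\le1/n$. For $\zeta$-GDP learners with this $\zeta$, Theorem 3 holds with $r_n$ multiplied by*

$$\big(\log(1/\delta)/\ell\big)^{\beta/(2\beta+2q)}\ \ge\ (1+2\beta/q)^{\beta/(2\beta+2q)}.$$

The factor diverges if $\delta=n^{-\omega(1)}$ or $d=n^{o(1)}$.

**Quasi-oracle efficiency:** Orthogonality removes the cost of nuisance estimation from the sampling error. It does not remove that cost from the privacy error.

**Corollary 3.** *Suppose that privacy dominates. An $(\varepsilon,0)$-DP oracle that knows $(e_0,e_1)$ attains $(1+\nu)r_n^{\rm priv}$ with $\bar\gamma$ replaced by $\max_{x\in S,a}1/(2e_a(x))$. At a reference with $\mu_0=\mu_1\equiv\mu$, the local minimax error therefore exceeds the oracle's by at least the factor*

$$\big(2\max\{\mu,1-\mu\}\big)^{\beta/(\beta+q)}.$$

*If instead $\varepsilon/(\ell/n)^{\beta/(2\beta+q)}\to\infty$, the oracle gains nothing to first order.*

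Both corollaries are proved in Supplement B.5.

## 6 Discussion

**Applicability:** The first stage is interchangeable. The proof of Theorem 2 accepts any private nuisance learner that uses $o(n)$ records, is uniformly consistent near $S$, and satisfies $\|\hat e_a-e_a\|_\infty\|\hat\mu_a-\mu_a\|_\infty=o_P(r_n)$ there.

**Limitations:** The optimality results are asymptotic. The constant in Theorem 1 is large, and we claim no gain at a particular sample size. We take $\beta$ as known, stay away from the boundary of the covariate space, and assume $\alpha\ge\beta/2$.

**Conclusion:** Finite and functional CATE queries obey the same exact law, determined by the variance and the gross-error sensitivity of the orthogonal score. When privacy is the main source of error, an optimal learner can also certify its own accuracy.

## A Supporting lemmas

**Lemma 1 (Standard privacy facts;** Dwork and Roth, 2014; McSherry and Talwar, 2007; Dong et al., 2022**).**

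*(a) Budgets add under adaptive composition. Two $(\varepsilon,0)$-DP stages on disjoint records are jointly $(\varepsilon,0)$-DP, even if the second uses the output of the first.*

*(b) For an $(\varepsilon,\delta)$-DP learner and datasets at Hamming distance at most $k$,*
$$P(\mathcal M(D)\in E)\le e^{k\varepsilon}\big(P(\mathcal M(D')\in E)+\delta/\varepsilon\big).$$

*(c) Let the scores $B_i$ have sensitivity $\Delta$, and let $\pi_i>0$ be fixed. Choosing $\hat\imath$ with probability proportional to $\pi_ie^{-\varepsilon B_i/(2\Delta)}$ is $(\varepsilon,0)$-DP. For each $i$, it satisfies $P(B_{\hat\imath}>B_i+2\Delta u/\varepsilon)\le e^{-u}\sum_j\pi_j/\pi_i$.*

*(d) For every $\varepsilon'\ge0$, a $\zeta$-GDP learner is $(\varepsilon',\delta')$-DP with $\delta'=\mathbb E(1-e^{\varepsilon'-\zeta^2/2-\zeta G})_+$, where $G\sim\mathcal N(0,1)$.*

For a kernel $K$, let $b(K)=\sup_{[f]_\beta\le1}|f(0)-\int Kf|$. The convex set $\mathcal C(V,\Gamma)$ has support function

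$$\sigma_{V,\Gamma}(K)=\max_{\theta\in[0,1]}\big\{\sqrt{2V\theta}\,\|K\|_2+\Gamma(1-\theta)\|K\|_\infty\big\}=z+\frac{V\|K\|_2^2}{2z},\tag{4}$$

where $z=\max\{\Gamma\|K\|_\infty,\sqrt{V/2}\,\|K\|_2\}$.

**Lemma 2 (Optimal recovery).** *On $[0,\infty)^2\setminus\{0\}$, the following hold.*

*(a) $\Omega_L(V,\Gamma)=\inf_K\{Lb(K)+\sigma_{V,\Gamma}(K)\}$.*

*(b) $\Omega_L$ is finite, positive and continuous, and $\Omega_L(h^{2\beta+q}V,h^{\beta+q}\Gamma)=h^\beta\Omega_L(V,\Gamma)$.*

*(c) The supremum defining $\Omega_L$ is approached by $f=f_1+f_2$ with $f_1,f_2\in C_c^\infty$ and*
$$\frac{\|f_1\|_2^2}{2V}+\frac{\|f_2\|_1}{\Gamma}<1.$$
*Here $f_1=0$ if $V=0$, $f_2=0$ if $\Gamma=0$, and $0/0=0$.*

*Proof.* Suppose that $[f]_\beta\le L$ and that the $L_1$ norm of $f$ on a unit ball is bounded. Its Taylor polynomial at the center then has bounded $L_1$ norm on that ball, and hence bounded coefficients. Feasible functions therefore have uniformly bounded derivatives up to order $\underline\beta$. In particular, $\Omega_L<\infty$.

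(a) For feasible $f$, we have $f(0)\le Lb(K)+\int Kf\le Lb(K)+\sigma_{V,\Gamma}(K)$.

Conversely, let $t>\Omega_L(V,\Gamma)$, and let $B_R$ be the ball of radius $R$. In $L_1(B_R)$, consider the convex sets

$$\mathcal F=\{f|_{B_R}:[f]_\beta\le L,\ f(0)\ge t\},\qquad \mathcal O=\mathcal C(V,\Gamma)|_{B_R}+\{g:\|g\|_1<1/R\}.$$

They are disjoint for some $R$. Otherwise, take common elements as $R\to\infty$. By the first paragraph and Arzelà–Ascoli, a subsequence converges locally uniformly to some $f$ with $[f]_\beta\le L$ and $f(0)\ge t$. Along a further subsequence, $\theta$ converges and the $L_2$ parts converge weakly. Weak lower semicontinuity of both norms on each ball gives $f\in\mathcal C(V,\Gamma)$, a contradiction.

Since $\mathcal O$ is open, Hahn–Banach gives a nonzero $K\in L_\infty(B_R)$ with

$$\textstyle\int Kf\ge\sigma_{V,\Gamma}(K)+\|K\|_\infty/R\qquad\text{for all }f\in\mathcal F.$$

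Taking $f\equiv t$ shows that $\int K>0$, so we may normalize $\int K=1$. Apply the inequality to $f-f(0)+t$ for any $f$ with $[f]_\beta\le L$. This gives $Lb(K)+\sigma_{V,\Gamma}(K)\le t$.

(b) A small smooth bump shows positivity, and $f\mapsto h^\beta f(\cdot/h)$ gives the scaling. Part (a) gives upper semicontinuity. For lower semicontinuity, note that $V'\ge\lambda V$ and $\Gamma'\ge\lambda\Gamma$ with $\lambda\in(0,1)$ imply $\lambda\,\mathcal C(V,\Gamma)\subseteq\mathcal C(V',\Gamma')$.

(c) Mollify $f_1$ and $f_2$. This increases neither their norms nor $[f]_\beta$, and it changes $f(0)$ arbitrarily little. Multiply both by $\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi(0)=1$. The derivatives of $f$ up to order $\underline\beta$ are bounded, so Leibniz's rule gives $[\chi(\cdot/R)f]_\beta\le L+o(1)$ as $R\to\infty$. Finally, multiply by a constant slightly below one. ∎

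For values $T$ on $(h/J)\mathbb Z^q$, define $\mathcal IT(x)$ as follows. Take a nearest node $x'$. Interpolate $T$ on $x'+h\{0,\dots,\underline\beta\}^q$ by a polynomial of degree at most $\underline\beta$ in each variable, and evaluate it at $x$.

**Lemma 3 (Interpolation).** *$\mathcal IT(x)$ is a linear combination of $O(1)$ node values whose absolute weights sum to at most $1+C/J$. Moreover, $|\mathcal If-f|\le C[f]_\beta h^\beta J^{-\min\{\beta,1\}}$, where $C$ depends only on $\beta$ and $q$.*

*Proof.* The Lagrange weight of $x'$ is $1+O(1/J)$, and the other weights are $O(1/J)$. The Taylor polynomial of $f$ at $x'$ is reproduced. Its remainder is zero at $x'$, is $O([f]_\beta h^\beta)$ at the other nodes, and is $O([f]_\beta(h/J)^\beta)$ at $x$. ∎

**Lemma 4 (First stage).** *There is an $(\varepsilon,0)$-DP estimator $\hat\eta$ on $n_1$ records that always obeys the range constraints in (i). With probability $1-o(1)$, uniformly over the model, its squared uniform error on a fixed neighborhood of $S$ is $o\big(n^{-\beta/(2\beta+q)}+(n\varepsilon)^{-\beta/(\beta+q)}\big)$.*

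*Proof.* Let

$$g=\max\{(\log n/n_1)^{1/(2\alpha+q)},\ (\log n/(n_1\varepsilon))^{1/(\alpha+q)}\}.$$

Estimate $e_a$ and $e_a\mu_a$ on $g\mathbb Z^q$ by kernel averages of $1\{A=a\}$ and $1\{A=a\}Y$. Use bandwidth $g$ and a kernel that reproduces polynomials of degree below $\alpha$. Each record affects $O(1)$ nodes, so Laplace noise of scale $C/(n_1\varepsilon g^q)$ ensures privacy. Interpolate with $J=1$ and with $\alpha$ in place of $\beta$.

By Bernstein's inequality and a union bound, the uniform error is

$$O\Big(g^\alpha+\sqrt{\log n/(n_1g^q)}+\log n/(n_1\varepsilon g^q)\Big)=O(g^\alpha)$$

with probability $1-o(1)$. Truncation and division preserve this order. Since $\alpha\ge\beta/2$, we have $\frac{2\alpha}{2\alpha+q}>\frac\beta{2\beta+q}$ and $\frac{2\alpha}{\alpha+q}>\frac\beta{\beta+q}$. These gaps absorb the logarithms because $n\varepsilon\ge n^{c_0}$. ∎

The next lemma is the core of the lower bound. Fix an integer $m\ge1$ and numbers $\xi,\kappa\ge0$ and $c>1+\kappa$. Along a sequence $M\to\infty$, consider the following experiment.

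- The vector $\omega$ is uniform on $\{0,\dots,m\}^M$.
- Given $\omega$, a variable $W$ has density $\prod_j\Lambda_j(\omega_j)$ with respect to a measure that does not depend on $\omega$. Each $\Lambda_j(l)$ is a positive function of $W$.
- Given $(\omega,W)$, a sign vector $s\in\{+,-\}^M$ has law $\Pi_{\omega,W}$.

For a fixed sequence $o_M\to0$, call $j$ *$k$-typical* if

$$\big|\log_M\big(\Lambda_j(l)/\Lambda_j(k)\big)+\xi(l-k)^2\big|\le o_M\qquad\text{for all }l.$$

This is a property of $W$ alone.

**Lemma 5 (Switching).** *Assume the following.*

*(a) $P(j\text{ is }k\text{-typical}\mid\omega_j=k)\to1$, uniformly in $j$ and $k$.*

*(b) Let $\omega'$ arise from $\omega$ by lowering one coordinate by one, raising one coordinate by one, or doing both at different coordinates. Then, for all $W$ and $E$,*
$$\Pi_{\omega,W}(E)\le M^\kappa\big(\Pi_{\omega',W}(E)+2M^{-c}\big).$$

*(c) With probability bounded away from zero, $s_j=-$ for all $j$ with $\omega_j=0$, and $s_j=+$ for all $j$ with $\omega_j=m$.*

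*Then $\kappa+(m+1)\xi\ge4/(m+1)$.*

*Proof.* **Step 1: a limiting profile.** Let $n_\pm^k(l)$ count the $k$-typical indices $j$ with $\omega_j=l$ and $s_j=\pm$. By (a), the law of large numbers and Markov's inequality, with probability tending to one,

$$n_+^k(k)+n_-^k(k)\ge M/(2m+2)\qquad\text{for all }k.$$

Condition on this event and the event in (c). The vector with entries $\log_M\max\{n_\pm^k(l),1\}$ lies in a fixed compact cube. Pass to a subsequence along which its conditional law converges, and fix a point $(y_\pm^k(l))$ in the support of the limit. Every neighborhood of this point eventually has unconditional probability bounded away from zero. Moreover,

$$y_+^k(0)=y_-^k(m)=0,\qquad \max\{y_+^k(k),y_-^k(k)\}=1\qquad\text{for all }k.$$

Let $k$ be the smallest index with $y_+^k(k)=1$. Then $1\le k\le m$ and $y_-^{k-1}(k-1)=1$. We follow the plus signs downward from $k$ and the minus signs upward from $k-1$. Put $m_+=k$, $m_-=m+1-k$, and

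$$n_+(i)=n_+^k(k-i),\qquad n_-(i)=n_-^{k-1}(k-1+i).$$

Define $y_\pm(i)$ in the same way, and set $D_\pm(i)=1-\xi i^2-y_\pm(i)$ for $0\le i\le m_\pm$. Then

$$D_\pm(0)=0,\qquad D_\pm(m_\pm)=A_\pm:=1-\xi m_\pm^2.$$

**Step 2: one switch.** Let $i<m_+$ and $i'<m_-$ satisfy $y_+(i)>0$ and $y_-(i')>0$. We claim that

$$\min\{D_+(i+1)+D_-(i'+1),\ c\}\le D_+(i)+D_-(i')+\kappa.\tag{5}$$

Fix a small $\nu>0$. Put $B_+=M^{y_+(i+1)+\nu}$ and $B_-=M^{y_-(i'+1)+\nu}$, and let

$$F=\{n_+(i+1)\le B_+,\ n_-(i'+1)\le B_-\}.$$

Step 1 gives

$$\mathbb E[n_+(i)\,n_-(i')1_F]\gtrsim M^{y_+(i)+y_-(i')-2\nu}.\tag{6}$$

Expand the product as a sum over pairs $(j,j')$, which are distinct because their signs differ. Fix a pair, and fix $(\omega,W)$ with the required levels and typicality. Let $E$ be the set of $s$ for which $s_j=+$, $s_{j'}=-$ and $F$ holds at $(\omega,W,s)$.

Form $\omega'$ by lowering $\omega_j$ and raising $\omega_{j'}$. For a fixed pair, this map is injective. Apply (b) to $E$. By typicality, the density of $W$ under $\omega$ is at most $M^{\xi(2i+1)+\xi(2i'+1)+o(1)}$ times its density under $\omega'$. It remains to sum the two terms of (b) under $\omega'$.

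- If $s\in E$, then at $(\omega',W,s)$ the pair is counted by $n_+(i+1)\,n_-(i'+1)$, and these two counts are at most $B_++1$ and $B_-+1$. The first term thus contributes at most $(B_++1)(B_-+1)$.
- The probability that a given pair is typical and has the new levels is at most $M^{-\xi(i+1)^2-\xi(i'+1)^2+o(1)}$, by a change of measure to the levels $(k,k-1)$. There are at most $M^2$ pairs.

The left side of (6) is therefore at most

$$M^{\kappa+\xi(2i+1)+\xi(2i'+1)+o(1)}\Big(M^{y_+(i+1)+y_-(i'+1)+2\nu}+M^{2-c-\xi(i+1)^2-\xi(i'+1)^2}\Big).$$

Comparing exponents and letting $\nu\to0$ proves (5). The same calculation with a single moved coordinate gives

$$\min\{D_\pm(i+1),c\}\le D_\pm(i)+\kappa\qquad\text{whenever }y_\pm(i)>0.\tag{7}$$

**Step 3: pairing early steps with late steps.** Suppose that $A_+>0$. For $u\in(0,1)$, let $i=i_+(u)$ be the first index with $D_+(i+1)>uA_+$. Then $D_+(i)\le uA_+$ and $y_+(i)\ge(1-u)A_+>0$.

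Let $G_+(u)=D_+(i+1)-D_+(i)>0$. The values of $u$ that share an index form a set of length at most $G_+(u)/A_+$. Hence $\int_0^1du/G_+(u)\le m_+/A_+$, and Jensen's inequality gives

$$\textstyle\int_0^1G_+(u)\,du\ge A_+/m_+.$$

Define $i_-$ and $G_-$ in the same way if $A_->0$.

If both $A_\pm$ are positive, apply (5) to $i_+(u)$ and $i_-(1-u)$. Its right side is at most $uA_++(1-u)A_-+\kappa\le1+\kappa<c$. Thus $G_+(u)+G_-(1-u)\le\kappa$. If only one of $A_\pm$ is positive, (7) bounds the corresponding $G_\pm$ by $\kappa$. If neither is positive, we use $\kappa\ge0$. In all cases,

$$\kappa\ge\frac{A_+}{m_+}+\frac{A_-}{m_-}=\frac1{m_+}+\frac1{m_-}-(m+1)\xi\ge\frac4{m+1}-(m+1)\xi.\qquad∎$$

## B Proofs

### B.1 Proof of Theorem 1

In each partition, removing a record changes the normalized vector of at most one cube, by at most one in $\ell_\infty$. The same holds for adding a record. By the triangle inequality, a replacement changes the log density of all releases by at most $m\cdot2\cdot\varepsilon/(2m)=\varepsilon$.

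A cube contains at most $(3RmJ+1)^q$ nodes. The norm $\|G\|_\infty$ has the $\mathrm{Gamma}(|I|,1)$ law, so $\mathbb Ee^{\theta\|G\|_\infty}=(1-\theta)^{-|I|}$. Finally, $(1-q/m)\,\varepsilon|U(x)|/(2\Delta_x)$ is bounded by a sum of $m-q$ independent such norms. ∎

### B.2 Proof of Theorem 2

**Tuning.** By (2), the pairs

$$\Big(\frac{v\,\ell}{nh^{2\beta+q}},\ \frac{2\gamma\,\ell}{n\varepsilon h^{\beta+q}}\Big)\tag{8}$$

lie in a fixed compact subset of $[0,\infty)^2\setminus\{0\}$, for both true and estimated nuisance functions. Hence $r_n\asymp h^\beta$.

By Lemma 2 and compactness, there is a finite list of kernels such that, for every pair in this set, one of them satisfies $Lb(K)+\sigma(K)\le(1+\nu)\Omega_L$. Let $R$ bound their supports. At node $x$, select $K$ using $\hat\eta(x)$ and put $K_x=h^{-q}K(\cdot/h)$. Set

$$\Delta_x=\frac{\|K_x\|_\infty}{n_2}\sup_{\|u-x\|_\infty\le Rh}\hat\gamma(u),$$

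and fix $m$ with $(1-q/m)(1+\nu)>1$. These choices use only the private first stage. Privacy follows from Theorem 1 and Lemma 1(a).

**Bias.** Condition on a first-stage output that satisfies the bound of Lemma 4. A direct calculation gives

$$\mathbb ET(x)=\int K_x(u-x)\Big[\tau+\sum_a(2a-1)\Big(\frac{e_a}{\hat e_a}-1\Big)(\mu_a-\hat\mu_a)\Big](u)\,du.$$

Since $\|K_x\|_1=O(1)$, the bias is at most $Lb(K_x)+o(r_n)$.

Let $V=v(x)\ell/n$, $\Gamma=2\gamma(x)\ell/(n\varepsilon)$ and $\sigma=\sigma_{V,\Gamma}(K_x)$. The functions $v$ and $\gamma$ are equicontinuous over the model and are estimated uniformly consistently. Hence, for large $n$,

$$Lb(K_x)+\sigma\le(1+2\nu)r_n.$$

**Fluctuation.** Take $z\asymp h^\beta$ from (4), and let $\lambda=\ell/((1+\nu)z)$. We have $\Delta_x=(1+o(1))\gamma(x)\|K_x\|_\infty/n$, so

$$\frac{2\lambda\Delta_x}{\varepsilon}\le\frac{1+o(1)}{1+\nu}.$$

Theorem 1 gives $\mathbb Ee^{\lambda|U(x)|}\le C$.

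Also, $\lambda\Delta_x\lesssim\ell/(nh^{\beta+q})\le h^\beta\to0$ and $\operatorname{Var}T(x)\le(1+o(1))V\|K_x\|_2^2/\ell$. Bernstein's bound on the moment generating function yields

$$\log\mathbb Ee^{\pm\lambda(T(x)-\mathbb ET(x))}\le\ell\,\frac{V\|K_x\|_2^2}{2z^2}$$

for large $n$. By (4),

$$\lambda(1+\nu)^2\sigma=(1+\nu)\,\ell\,\Big(1+\frac{V\|K_x\|_2^2}{2z^2}\Big).$$

Given the first stage, $T$ and $U$ are independent. Markov's inequality therefore gives

$$P\big(|T(x)+U(x)-\mathbb ET(x)|>(1+\nu)^2\sigma\big)\le CN^{-1-\nu}.$$

**All queries.** Let $\hat\tau=\mathcal I(T+U)$. Its values on $Q$ use at most $C\min\{d,h^{-q}\}\le CN$ nodes. With probability $1-o(1)$, the error at all of them is at most $(1+O(\nu))r_n$. Take $J$ large in Lemma 3 and rename $\nu$. ∎

### B.3 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence along which the claim holds. We may thus assume that the maximizers in (1) for $\eta^0$ converge to some $x_0\in S$, and that the pair (8) at $x_0$ converges to some $(V,\Gamma)\ne0$. Then $r_n(\eta^0)\sim h^\beta\Omega_L(V,\Gamma)$.

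By Lemma 2(c), choose $f=f_1+f_2$ with $[f]_\beta\le L$ and $f(0)>(1-\nu)\Omega_L(V,\Gamma)$, such that

$$\theta_1=\frac{\|f_1\|_2^2}{2V},\qquad\theta_2=\frac{\|f_2\|_1}{\Gamma}$$

satisfy $\theta_1+\theta_2<1$. Fix a small $w>0$ and a large $m$ such that

$$\xi=\frac{4\theta_1}{(1-w)m^2},\qquad\kappa=\frac{4(1+w)\theta_2}{m}$$

satisfy

$$\kappa<c-1,\qquad\kappa+(m+1)\xi<\frac4{m+1}.\tag{9}$$

**Step 1: the laws.** Take a cube of side $1/\ell$ in $S$ that contains $x_0$. Place in it $M\asymp\min\{d,(\ell h)^{-q}\}$ points $x_j$, with $M\le N$, at mutual distance at least $C_1h$. Here $C_1$ is a large constant. Then $\log M\sim\ell$. Let $Q=\{x_1,\dots,x_M\}$.

For $\omega\in\{0,\dots,m\}^M$ and $i=1,2$, put

$$g_{ij}(x)=h^\beta f_i\Big(\frac{x-x_j}h\Big),\qquad\varphi_i=\sum_j\Big(\frac{2\omega_j}m-1\Big)g_{ij}.$$

Let $(a^*,y^*)\in\{0,1\}^2$ attain $\gamma(x_0)$. Define constants by evaluating the following expressions at $x_0$:

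$$c_a=\frac{(2a-1)\mu_a^0(1-\mu_a^0)}{e_a^0\,v},\qquad \dot e=\frac{(2a^*-1)\,e^0_{a^*}}{y^*-\mu^0_{a^*}}.$$

Then $c_1-c_0=1$ and $|\dot e|=1/\gamma(x_0)$. Fix a smooth probability density $\chi$ supported away from $x_0$. Let $P_\omega$ have binary outcomes and

$$\mu_a=\mu_a^0+c_a\varphi_1+1\{a=a^*\}(2a-1)\varphi_2,\qquad e_a=e_a^0+1\{a=a^*\}\,\dot e\,\Big(\varphi_2-\chi\!\int\!\varphi_2\Big).$$

The total mass is one. The perturbations are $O(h^\beta)$ uniformly and $O(h^{\beta-\alpha})$ in $C^\alpha$. The CATE is $\tau^0+\varphi_1+\varphi_2$.

Each bump has seminorm at most $L$. Between different bumps, the difference quotient is at most $L$ once $C_1$ is large. So, for large $n$, all $P_\omega$ lie in the neighborhood of the theorem.

Let $s_j=+$ if $\hat\tau(x_j)>\tau^0(x_j)$, and let $s_j=-$ otherwise. If the claim failed for these sets $Q$, assumption (c) of Lemma 5 would hold along a subsequence. We verify (a) and (b), which contradicts (9).

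**Step 2: two kinds of records.** Let $p^0$ be the density of the binary-outcome reference law. Write the density of $P_\omega$ as

$$p_\omega=p^0+\varphi_1u+\varrho_\omega,\qquad u(x,a,y)=e_a^0(x)\,c_a\,(2y-1),$$

which defines $\varrho_\omega$. Both perturbations integrate to zero. For large $n$,

$$p_\omega=(1-w)\Big(p^0+\frac{\varphi_1u}{1-w}\Big)+w\Big(p^0+\frac{\varrho_\omega}w\Big)$$

is thus a mixture of two probability densities. Generate each record from this mixture. Let $W$ consist of all component labels and all records from the first component.

The bumps have disjoint supports, so the likelihood of $W$ factorizes, with

$$\Lambda_j(l)=\prod_{i\text{ in the first component}}\Big(1+\Big(\frac{2l}m-1\Big)\frac{g_{1j}(X_i)\,u(Z_i)}{(1-w)\,p^0(Z_i)}\Big).$$

**Step 3: assumption (a).** This is trivial if $f_1=0$. Otherwise, note that $\sum_{a,y}u^2/p^0$ equals $1/v(x_0)$ at $x_0$. Given $\omega_j=k$, the variable $\log(\Lambda_j(l)/\Lambda_j(k))$ is a sum of $n$ i.i.d. terms of size $O(h^\beta)$. A second-order expansion shows that its mean is

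$$-(1+o(1))\,\frac{4(l-k)^2}{m^2}\cdot\frac{nh^{2\beta+q}\|f_1\|_2^2}{2(1-w)v(x_0)}=-\big(\xi(l-k)^2+o(1)\big)\log M,$$

and that its variance is $O(\log M)$, uniformly in $j$. Chebyshev's inequality gives (a) if $o_M\to0$ slowly enough.

**Step 4: assumption (b).** If $f_2=0$, then $\varrho_\omega=0$ and (b) is trivial. Otherwise $\Gamma>0$. Together with (2), this gives $\varepsilon\lesssim\ell/(nh^{\beta+q})\le h^\beta\to0$.

The function $\varrho_\omega$ vanishes for $a\ne a^*$. On the bumps,

$$\varrho_\omega(x,a^*,y)=\varphi_2(x)\Big[\dot e\,P^0(Y=y\mid x,a^*)+e^0_{a^*}(x)(2a^*-1)(2y-1)+O(h^\beta)\Big].$$

By the choice of $\dot e$, the bracket equals $\dot e\,1\{y=y^*\}+o(1)$, uniformly. Changing $\omega_j$ by one therefore changes $\varrho_\omega$ on bump $j$ by at most $(1+o(1))\Delta$ in $L_1$, where

$$\Delta=\frac{2h^{\beta+q}\|f_2\|_1}{m\,\gamma(x_0)}.$$

A single move also changes the $\chi$ term, by at most $\Delta$. A double move leaves that term unchanged. In either case, the total variation distance between the second components is at most $(1+o(1))\Delta/w$.

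With probability $1-o(1)$, at most $nw+n^{2/3}$ records come from the second component. For other values of $W$, redefine $s$ to be constant. This preserves (c) and makes (b) trivial for those values.

For the remaining $W$, couple the second-component records optimally and independently. The number $H$ of mismatches is binomial, with

$$\mathbb EH\le(1+o(1))\,n\Delta=(1+o(1))\frac{\kappa\log M}{(1+w)\,\varepsilon}.$$

By Chernoff's bound and $\varepsilon\to0$, we have $P(H>\kappa\log M/\varepsilon)\le M^{-c}$ for large $n$. Apply Lemma 1(b) on the complementary event and use $\delta/\varepsilon\le M^{-c}$. This gives (b). ∎

### B.4 Proof of Theorem 4

**(a)** We compare bandwidths in the spirit of Lepski (1991). Take $\nu$ small, and choose a kernel with $b(K)+\|K\|_\infty\le(1+\nu)\Omega_1(0,1)$. Let $T_h$ be the statistic (3) with kernel $h^{-q}K(\cdot/h)$, interpolated on $(h/J)\mathbb Z^q$, before noise is added. Put

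$$\hat\Gamma=\frac{2\ell\,\|\hat\gamma\|_S}{n\varepsilon},\qquad h_*=t_n^{1/\beta},\qquad h_0=\max\{h_*,(\hat\Gamma/t_n)^{1/q}\}.$$

The candidates are $h_i=\max\{h_*,(1+\nu)^{-i}h_0\}$, up to the first one that equals $h_*$. There are $O(\log n)$ of them, and $h_0\to0$. The definition of $t_n$ gives

$$\sqrt{\frac{\log n}{nh_*^q}}\le t_n,\qquad\frac1{nh_*^q}\le\varepsilon t_n,\qquad h_*^{-q}\le N.\tag{10}$$

For large $J$, Lemmas 3 and 4 and Bernstein's inequality show that, with probability $1-o(1)$,

$$\|T_{h_i}-\tau\|_S\le(b(K)+\nu)Lh_i^\beta+Ct_n\qquad\text{for all }i.\tag{11}$$

Define

$$w_i=(1+5\nu)\,\hat\Gamma\|K\|_\infty h_i^{-q},\qquad B_i=\|T_{h_i}-T_{h_*}\|_S+w_i.$$

By (10), each $B_i$ has sensitivity at most $C\varepsilon t_n$, for every first-stage output. The learner proceeds as follows.

1. Select $\hat\imath$ by Lemma 1(c), with budget $\nu\varepsilon$ and weights $(i+1)^{-2}$.
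2. Release $\tilde B$, equal to $B_{\hat\imath}$ plus Laplace noise, with budget $\nu\varepsilon$.
3. Release $\hat\tau$ at bandwidth $h_{\hat\imath}$ by Theorem 1, with budget $(1-2\nu)\varepsilon$.
4. Output $\hat w=\tilde B+C_2t_n$ for a large constant $C_2$.

This is $(\varepsilon,0)$-DP.

*Coverage.* For large $m$ and $J$, Theorem 1 and a union bound over $O(N)$ nodes give $\|\hat\tau-T_{h_{\hat\imath}}\|_S\le w_{\hat\imath}$ with probability $1-o(1)$. By (11) at $h_*$ and $L\le\bar L$, it follows that $\|\hat\tau-\tau\|_S\le B_{\hat\imath}+Ct_n$. With probability at least $1-p/4$, we also have $|\tilde B-B_{\hat\imath}|\le Ct_n$. On these events, the band covers $\tau$ if $C_2$ is large.

*Width.* Let $h^\circ=(\hat\Gamma/L)^{1/(\beta+q)}$. Choose $h_i$ within a factor $1+\nu$ of the projection of $h^\circ$ onto $[h_*,h_0]$. If $h^\circ$ lies in this interval, (11) gives

$$B_i\le(1+O(\nu))\,r_n^{\rm priv}(L,\eta)+Ct_n.$$

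If $h^\circ>h_0$, the bias term only decreases and $w_i\le Ct_n$. If $h^\circ<h_*$, the noise term only decreases and the bias term is at most $Ct_n$. So the bound holds in all cases.

By Lemma 1(c), $B_{\hat\imath}\le B_i+Ct_n\log(i+2)$ with probability at least $1-p/4$. For $i\ge1$, we have $w_i\gtrsim(1+\nu)^{(i-1)q}t_n$. The selection cost is therefore at most $\nu w_i+C't_n$. Renaming $\nu$ proves (a).

**(b)** Perturb $\mu_1^0$ by $g^\beta f((x-x_j)/g)$, where $f\in C_c^\infty$, $f(0)>0$ and $[f]_\beta\le\bar L$. For small $g$, the resulting law lies in $\mathcal P(\bar L)$. We use two alternatives, each with a small constant $c_1$.

- Take one bump with $g=c_1(n\varepsilon)^{-1/(\beta+q)}$. The samples can be coupled to differ in $O(ng^{\beta+q})$ records in expectation. Each changed record moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. The total distance is $O(c_1^{\beta+q})$.
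- Take $g=c_1(\log n/n)^{1/(2\beta+q)}$, and choose one of $M\asymp g^{-q}$ disjoint bumps uniformly. The $\chi^2$ divergence of this mixture from $(P^0)^n$ is at most $M^{-1}\exp(Cng^{2\beta+q})\to0$.

In both cases, the output laws are eventually within $p$ in total variation. Consider the event that the band covers $\tau^0$ and $\hat w<g^\beta f(0)/2$. It excludes coverage of the alternative, so it has probability at most $p$ under the alternative and at most $2p$ under $P^0$. Coverage under $P^0$ then gives $P^0(\hat w<g^\beta f(0)/2)\le3p$. Use the larger of the two values of $g$. ∎

### B.5 Proofs of Corollaries 1–3

**Corollary 1.** If privacy dominates, the first coordinate of (8) tends to zero. The asymptotic formula follows from Lemma 2(b) and $\Omega_L(0,\Gamma)=L\,\Omega_1(0,\Gamma/L)$.

Next,

$$H(t)=\min_{t_1+t_2=t}\Big\{\frac{t_1^2}{2v}+\frac{\varepsilon|t_2|}{2\gamma}\Big\},$$

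so the constraint in (1) is $n\int H(f)\le\ell$. For $\beta\le1$, every $f$ with $[f]_\beta\le L$ and $f(0)=r$ satisfies $|f(u)|\ge(r-L\|u\|_2^\beta)_+$. The right side itself has seminorm at most $L$, so it is extremal. Its integral is $\mathrm{vol}_q\frac{\beta}{\beta+q}\,r\,(r/L)^{q/\beta}$, which gives $\Omega_1(0,1)$. ∎

**Corollary 2.** We have $\ell\le\frac q{2\beta+q}\log(1/\delta)$, which gives the displayed inequality. Fix $c>1$ close to one and put

$$\varepsilon'=\zeta^2/2+\zeta\sqrt{2c\ell}\ \sim\ \varepsilon\sqrt{c\ell/\log(1/\delta)}.$$

Then $\varepsilon'\le\varepsilon$, and $\varepsilon/\varepsilon'$ is at most polylogarithmic in $n$. The corresponding effective number of queries satisfies $N'\le N$ and $\log N'\sim\ell$, and privacy still dominates. By Lemma 1(d), the learner is $(\varepsilon',\delta')$-DP with

$$\delta'\le\zeta\,\mathbb E(G-\sqrt{2c\ell})_+\le\zeta N^{-c}\le\varepsilon'(N')^{-c}.$$

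Apply Theorem 3 and Corollary 1 at $\varepsilon'$, and let $c\downarrow1$. ∎

**Corollary 3.** Use (3) with $\hat e=e$ and $\hat\mu_a\equiv1/2$. The product term in the bias vanishes, and $(Y-1/2)^2\le1/4$. The proof of Theorem 2 therefore applies with $v$ and $\gamma$ evaluated at $\mu_a=1/2$. Corollary 1 and Theorem 3 give the stated ratio.

In the other regime, $\Gamma=0$ in Supplement B.3, so $f_2=0$. That construction leaves $e$ unchanged, and its lower bound applies to the oracle as well. ∎
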